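\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

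\begin{document}
\title{Asymptotically Optimal Pilots, Dithering, and Resource Allocation for Linear Estimation from Mixed-Resolution Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear minimum mean-squared error (LMMSE) estimation of a Gaussian vector from noisy analog and 1-bit measurements under a power budget. The mean-squared error (MSE) is minimized jointly over the numbers of measurements, all measurement matrices with bounded row norms, and all nonadaptive dithers.
First, for any fixed dimension, prior covariance, and positive noise levels, we find the exact leading term of the optimal MSE as the budget grows. It is attained by repeating the eigenvectors of the prior covariance, with analog measurements for the modes above an explicit threshold and deterministically dithered 1-bit measurements for the others.
Second, still in fixed dimension, we let the noise vanish while the budget grows inversely with its standard deviation. We derive an explicit lower bound on each weighted sum of MSE and power, which is attained under an integrality condition on the analog measurements.
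Finally, for a white prior, we derive lower bounds that hold in every dimension. For signal-to-noise ratios (SNRs) up to 5.27 dB, the bound is approached without dithering when the numbers of measurements per dimension are integers and the 1-bit number is small relative to the dimension. As the SNR grows, the best information per 1-bit measurement is asymptotic to $\sqrt{\mathrm{SNR}/8}$.
\end{abstract}

\section{Introduction}
The power drawn by an analog-to-digital converter (ADC) grows exponentially with its number of bits \cite{walden}. This has motivated receivers that combine a few high-resolution, or ``analog", ADCs with many 1-bit ADCs, notably in massive multiple-input multiple-output (MIMO) communication \cite{liang,pirzadeh}. Their outputs are usually processed by the linear minimum mean-squared error (LMMSE) estimator \cite{li}. The designer must then decide how many measurements of each type to take, which pilots to use, and what dither to add before quantization.

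Berman and Routtenberg \cite{br} posed the allocation problem for a general Gaussian model and noted that its objective, the mean-squared error (MSE), involves inverting a matrix whose size is itself a decision variable. They solved it for the linear Gaussian orthonormal (LGO) model, in which the prior is white and the 1-bit measurements repeat one orthogonal block, and they tuned the variance of a white Gaussian dither. These assumptions make the MSE computable. They leave open what the best design is, and whether mixing and dithering remain useful once the pilots are optimized.

Other works answer parts of this question. Dither design based on Cram\'er-Rao bounds is studied in \cite{pwo,zeitler}, and weighted bounds for a given mixed-resolution system are derived in \cite{mazor}. In \cite{wang}, orthogonal pilots are shown to minimize the Cram\'er-Rao bound when the thresholds are matched to the unknown channel. The MSE-optimal pilots for a noiseless complex scalar with zero thresholds are found in \cite{fesl}. Analog combining for identical dithered quantizers is optimized in \cite{ser}, under a model with white quantization error. With one quantizer per coefficient, the eigenbasis is optimal among orthogonal transforms of a Gaussian source \cite{gzv}. The closest converse is due to Shevchenko \emph{et al.} \cite{skhm}. For a white noiseless input, they bound the linear reconstruction error over all measurement matrices, and show that the bound is tight in high dimension. They require the same odd nonlinearity in all measurements, which excludes nonzero thresholds.

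In this work, the allocation, the pilots, and the dither are optimized jointly, for linear estimators and without feedback. For fixed dimension and noise, Theorem \ref{T1} gives the optimal MSE at large budgets for any prior covariance. Theorem \ref{T2} treats high signal-to-noise ratio (SNR) in fixed dimension, at budgets for which the spacing of the thresholds matters as much as the noise. Its bound is attained under an integrality condition. In both cases the optimal design repeats orthogonal pilots for the 1-bit measurements, as the LGO model does, but it uses a deterministic dither and a single resolution for each eigenmode. Theorem \ref{T3} gives bounds for a white prior in every dimension. It shows that large systems with moderate oversampling need neither dithering nor mixing at SNRs up to 5.27 dB.

The main difficulty is in the converses. The estimator's weights are arbitrary, so the quantization errors of different pilots can cancel. We use Hermite expansions and a rank-trace inequality, following \cite{skhm} and the bounds on Schur products in \cite{vybiral,khare}. The auxiliary function in the proof of Theorem \ref{T2} is in the spirit of linear programming bounds \cite{ck}. That proof also uses the moment conditions of the Radon transform \cite{helgason} and a weighted analogue of M\"oller's bound for cubature rules \cite{moller}.

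Section \ref{S2} states the model and the design problem. Section \ref{S3} contains the results, Section \ref{S4} applies them to two special cases, and Section \ref{S5} concludes. The proofs are in the appendices.

\textit{Notation:} Vectors and matrices are in boldface. The Euclidean, Frobenius, and nuclear norms are $|\cdot|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathrm{He}_n$ is the monic Hermite polynomial orthogonal under $\varphi$. We write $x_+=\max(x,0)$, $\hat f(\omega)=\int f(x)e^{-\mathrm{i}\omega x}dx$, and $\mathcal B_R$ for the centered ball of radius $R$. Scalar functions of a symmetric matrix act on its eigenvalues. The quantizer $\mathcal Q(y)=1\{y\ge0\}$ acts on each entry.

\section{System Model}\label{S2}
\subsection{General Mixed-Resolution Measurement Model}
Let $\bth\sim\mathcal N(\mathbf 0,\bS)$ in $\R^M$, where $\bS$ has eigenvalues $\lambda_1,\dots,\lambda_M>0$. The data are
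\begin{equation}
\bx_a=\bH\bth+\bw_a,\qquad \bx_q=\mathcal Q(\bG\bth+\bw_q-\boldsymbol\tau),
\end{equation}
where $\bw_a\sim\mathcal N(\mathbf 0,\sigma_a^2\bI_{N_a})$, $\bw_q\sim\mathcal N(\mathbf 0,\sigma_q^2\bI_{N_q})$, and $\sigma_a,\sigma_q>0$. The rows $\bh_l^T$ of $\bH$ and $\bg_i^T$ of $\bG$ are the pilots, and have norm at most one. The dither $\boldsymbol\tau$ has an arbitrary joint distribution. The vectors $\bth,\bw_a,\bw_q,\boldsymbol\tau$ are independent. A \emph{design} is a choice of $N_a$, $N_q$, $\bH$, $\bG$, and the distribution of $\boldsymbol\tau$.

The complex model of \cite{br} is a special case in dimension $2M$, so the lower bounds below apply to it. The eigenmode designs are implemented there by treating the real and imaginary parts alike.

\subsection{LMMSE Estimation}
The MSE of a design is the infimum of $\E|\hat\bth-\bth|^2$ over the estimators
\begin{equation}
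\hat\bth=\ba_0+\sum_{i=1}^{N_q}\ba_i x_{q,i}+\sum_{l=1}^{N_a}\bb_l x_{a,l}.
\end{equation}
The coefficients may depend on $\boldsymbol\tau$. Hence, the lower bounds hold whether or not the receiver knows the dither.

\begin{lemma}\label{L1}
For every design and estimator, there is a design and estimator with no more measurements of either type and no larger error, in which $\boldsymbol\tau$ is deterministic and $|\bg_i|=1$ for all $i$.
\end{lemma}
\begin{proof}
See Appendix \ref{A}.
\end{proof}

We consider only such designs from here on. Define $v_i=\bg_i^T\bS\bg_i$, $S_i=(v_i+\sigma_q^2)^{1/2}$, $z_i=\tau_i/S_i$, and
\begin{equation}
\bB=\bI-\sum_l\bb_l\bh_l^T,\qquad
\be(\bth)=\ba_0+\sum_i\ba_i\Phi\Big(\frac{\bg_i^T\bth-\tau_i}{\sigma_q}\Big)-\bB\bth .
\end{equation}
Thus, $\be$ is the conditional bias. Since the measurements are independent given $\bth$,
\begin{equation}\label{dec}
\E|\hat\bth-\bth|^2=\E|\be(\bth)|^2+\sum_i|\ba_i|^2V(z_i,v_i)+\sigma_a^2\sum_l|\bb_l|^2,
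\end{equation}
where, as shown in Appendix \ref{A}, the mean conditional variance of one bit is
\begin{equation}\label{V}
V(z,\lambda)=\frac1\pi\int_0^{\alpha}\exp\Big(-\frac{z^2}{2\cos^2t}\Big)dt,\qquad
\alpha=\arcsin\frac{\sigma_q}{\sqrt{2(\lambda+\sigma_q^2)}} .
\end{equation}

\subsection{Optimization of MSE}
Analog and 1-bit measurements consume powers $c_a>0$ and $c_q>0$. In \cite{br}, $c_a=2^b$ and $c_q=2$. The design problem is to determine
\begin{equation}
\MSE^*(P)=\inf\{\MSE:\ c_aN_a+c_qN_q\le P\}.
\end{equation}

\section{Optimization for the General Measurement Model}\label{S3}
\subsection{Resource Allocation at Large Budgets}
Define
\begin{equation}
\kappa(\lambda)=\sqrt{\lambda+\sigma_q^2}\int_{\R}\sqrt{V(z,\lambda)}\,dz .
\end{equation}

\begin{theorem}\label{T1}
For any fixed $M$, $\bS$, $\sigma_a$, $\sigma_q$, $c_a$, and $c_q$,
\begin{equation}\label{main}
\lim_{P\to\infty}P\cdot\MSE^*(P)=\Big(\sum_{k=1}^M\min\big\{\sigma_a\sqrt{c_a},\ \kappa(\lambda_k)\sqrt{c_q}\big\}\Big)^2 .
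\end{equation}
The function $\kappa$ is strictly increasing and unbounded. The limit is attained by designs in which every pilot is an eigenvector of $\bS$, the dither is deterministic, and each eigenmode is measured at one resolution only.
\end{theorem}
\begin{proof}
See Appendix \ref{B}.
\end{proof}

The optimal design is explicit:
\begin{itemize}
\item Mode $k$ is measured by analog ADCs if $c_q\kappa^2(\lambda_k)>c_a\sigma_a^2$, and by 1-bit ADCs otherwise.
\item Its share of the power is proportional to the $k$th term of the sum in \eqref{main}.
\item The normalized thresholds $z_i$ of a 1-bit mode have density proportional to $\sqrt{V(z,\lambda_k)}$.
\end{itemize}
In particular, mixing improves the leading term if and only if $\bS$ has eigenvalues strictly on both sides of the switching point.

\subsection{Resource Allocation at High SNR}
In Theorem \ref{T1}, the thresholds are eventually spaced much more finely than the noise level. At high SNR this requires a very large budget. We therefore consider budgets of order $1/\sigma_q$, for which the spacing and the noise are comparable. An ADC that resolves the noise level also consumes power of this order. Accordingly, fix $\varsigma,c,\mu>0$, set
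\begin{equation}
\sigma_q=\eps,\qquad\sigma_a=\varsigma\eps,\qquad c_q=1,\qquad c_a=c/\eps,
\end{equation}
and let $\mathcal L_\eps$ be the infimum over all designs of
\begin{equation}\label{lag}
\eps^{-2}\MSE+\mu\eps\,(c_aN_a+c_qN_q).
\end{equation}
The multiplier $\mu$ selects a point on the trade-off between MSE and power. Define
\begin{equation}
W(\omega)=\frac{e^{-\omega^2}}{\omega^2},\qquad
d(\nu)=\frac1{\sqrt\pi\,\nu}+\sum_{n\in\mathbb Z\setminus\{0\}}W(2\pi n\nu).
\end{equation}
Here, $\eps^2d(\nu)$ is the error of a uniform grid of thresholds with spacing $\eps/\nu$. The costs of a 1-bit mode with standard deviation $s$ and of an analog mode are
\begin{equation}\label{Lq}
L_q(s)=\int_\R\inf_{\nu>0}\{\varphi(z)d(\nu)+\mu s\nu\}\,dz,\qquad
L_a=\min_{x\ge1}\Big\{\frac{\varsigma^2}{x}+\mu cx\Big\}.
\end{equation}
The second minimum is attained at $x^*=\max\{1,\varsigma/\sqrt{\mu c}\}$. Let $M_a$ be the number of modes with $L_q(\sqrt{\lambda_k})>L_a$.

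\begin{theorem}\label{T2}
For any fixed $M$, $\bS$, $\varsigma$, $c$, and $\mu$,
\begin{equation}\label{hi}
\liminf_{\eps\to0}\mathcal L_\eps\ \ge\ \sum_{k=1}^M\min\{L_q(\sqrt{\lambda_k}),L_a\}.
\end{equation}
If $M_ax^*$ is an integer, in particular if $\mu c\ge\varsigma^2$ or $M_a=0$, then $\mathcal L_\eps$ converges to the right-hand side. The limit is then attained by an analog tight frame on the $M_a$ strongest modes and repeated eigenvector pilots with deterministic thresholds on the other modes.
\end{theorem}
\begin{proof}
See Appendix \ref{C}.
\end{proof}

When the bound is attained, no design that uses at most the same power reduces the MSE by a fixed fraction. As $\nu\to\infty$, $d(\nu)\sim1/(\sqrt\pi\nu)$, which matches Theorem \ref{T1} at high SNR. As $\nu\to0$, $d(\nu)\sim1/(12\nu^2)$, which is the local error in the Panter-Dite formula \cite{pd}. Thus, \eqref{hi} covers the transition between the noise-limited and quantization-limited regimes.

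\subsection{Optimization with Dithering in Arbitrary Dimension}
The next result holds for all dimensions and all numbers of measurements.

\begin{theorem}\label{T3}
Let $\bS=\bI_M$. Every design satisfies
\begin{equation}\label{free}
\MSE\ge\frac{M}{1+\dfrac{N_a}{M\sigma_a^2}+\gamma\dfrac{N_q}{M}}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\sigma_q^2\ge\pi/\sqrt{\pi^2-4}-1\approx0.297$ and $\gamma=2/(\pi(1+\sigma_q^2)-2)$.
\item[(b)] $\sigma_q\to0$ and $\gamma=(1+o(1))/(2\sqrt2\,\sigma_q)$, where the $o(1)$ term depends only on $\sigma_q$.
\end{enumerate}
Let $N_a=Mn_a$ and $N_q=Mn_q$ with integers $n_a\ge0$, $n_q\ge1$. In case (a), there is an undithered design whose MSE is at most the right-hand side of \eqref{free} with $\gamma$ replaced by $\gamma/(1+3(n_q-1)/M)$. In case (b), LGO pilots with deterministic thresholds attain \eqref{free} within a factor $1+o(1)$ when $n_q\sigma_q\to\infty$.
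\end{theorem}
\begin{proof}
See Appendix \ref{D}.
\end{proof}

At $\sigma_q=0$ and $N_a=0$, the expression in case (a) is the zero-threshold bound of \cite{skhm}. Case (a) shows that no thresholds or dither can improve on this expression when $1/\sigma_q^2$ is at most 5.27 dB. Case (b) shows that some restriction on the SNR is necessary.

\section{Special Cases}\label{S4}
\subsection{Estimation of a Scalar Parameter}
Let $M=1$ and $\lambda_1=1$. With white Gaussian dither of fixed variance $\sigma_d^2$, the purely 1-bit MSE of \cite{br} tends to the floor $1-r/\arcsin r$, where $r=1/(1+\sigma_q^2+\sigma_d^2)$. By Theorem \ref{T1}, the best dither gives $(1+o(1))\kappa^2(1)/N_q$, and one type of measurement suffices at large budgets. From \eqref{V}, $\kappa^2(\lambda)\sim2\sqrt2\,\sigma_q\sqrt\lambda$ at high SNR. For $c_a=2^b$, $c_q=2$, and $\sigma_a=\sigma_q$, the switch to analog measurements therefore occurs at an SNR asymptotic to $2^{2b-5}$ as $b$ grows. This is about 21 dB for $b=6$.

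\subsection{Channel Estimation in Massive MIMO}
Consider $M$ users with independent unit-variance channels. The denominator in \eqref{free} is affine in $(N_a,N_q)$, so under a power constraint it is largest when only one type is used. For $b=6$ and $\sigma_a=\sigma_q$, this is the 1-bit type throughout case (a). If $P/(c_qM)$ is an integer that is $o(M)$, undithered 1-bit measurements are then asymptotically optimal among all designs. The construction changes the orthogonal pilot block at each transmission.

Unequal channel gains lead to a different conclusion. Suppose that $M-1$ modes have $\kappa(\lambda_k)\sqrt{c_q}=u$, one mode has $\kappa(\lambda_k)\sqrt{c_q}=M^2u$, and $\sigma_a\sqrt{c_a}=Mu$. By Theorem \ref{T1}, at large budgets the best mixed design improves on both pure designs by a factor of at least $M^2/4$.

\section{Conclusion}\label{S5}
We determined the best linear estimation error over all allocations, pilots, and nonadaptive dithers in three regimes. In fixed dimension at large budgets, the problem separates along the eigenmodes of the prior, and mixing helps exactly when the spectrum straddles a threshold. The separation persists at high SNR with budgets of order $1/\sigma_q$, subject to the integrality condition. For a white prior in large dimension with moderate oversampling, dithering and mixing are unnecessary up to 5.27 dB. The exactly noiseless problem, the intermediate SNR range in large dimension, and the rates of convergence in Theorems \ref{T1} and \ref{T2} are not settled here.

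\appendices
\section{Proof of Lemma \ref{L1} and Auxiliary Results}\label{A}
\begin{proof}[Proof of Lemma \ref{L1}]
A row $\bg_i=\mathbf 0$ can be discarded. Otherwise, divide the input of the $i$th quantizer by $|\bg_i|$. Its noise is then the sum of an $\mathcal N(0,\sigma_q^2)$ variable and an independent Gaussian variable, which we add to the dither. Some realization of the enlarged dither gives a conditional error no larger than the average.
\end{proof}

The mean conditional variance of a bit is $\Pr(Y\ge z,Y'<z)$, where $Y,Y'$ are standard normal with correlation $\lambda/(\lambda+\sigma_q^2)=\cos2\alpha$. The derivative of $\Pr(Y\ge z,Y'\ge z')$ with respect to the correlation is the joint density at $(z,z')$ \cite{plackett}. Integrating over the correlations $\cos2t$, $0\le t\le\alpha$, gives \eqref{V}. Since $\alpha\le\pi/4$,
\begin{equation}\label{Vb}
\frac{2\alpha}{3\pi}e^{-2z^2/3}\le V(z,\lambda)\le\frac\alpha\pi e^{-z^2/2}.
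\end{equation}
As $\alpha\to0$, the ratio of $V$ to the upper bound tends to one, locally uniformly in $z$.

Polynomials multiplied by a fixed Gaussian are dense in $C_0(\R)$ \cite{lubinsky}. Hence, for every $f\in C_c(\R)$ and $\eta>0$ there is a polynomial $p$, even if $f$ is even, with
\begin{equation}\label{app}
|f(z)-\varphi(z)p(z)|\le\eta e^{-z^2/3},\qquad z\in\R .
\end{equation}

\begin{lemma}\label{L2}
If $\bT=\bT_0+\bT_1$ is square and $\operatorname{rank}\bT_0\le r$, then $|\tr\bT|\le\sqrt r\|\bT\|_F+\|\bT_1\|_*$.
\end{lemma}
\begin{proof}
Let $\boldsymbol\Pi$ project orthogonally onto the range of $\bT_0$. Then $\tr\bT=\tr(\boldsymbol\Pi\bT)+\tr((\bI-\boldsymbol\Pi)\bT_1)$.
\end{proof}

Let $\cI$ be the doubled list that contains each 1-bit measurement both as $(\ba_i,\bg_i,\tau_i)$ and as $(-\ba_i,-\bg_i,-\tau_i)$. Define the unit vectors $\bu_i=(\bS+\sigma_q^2\bI)^{1/2}\bg_i/S_i$. The next lemma says that a nearly unbiased estimator must reproduce $\bB$ separately at each normalized threshold level.

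\begin{lemma}\label{L3}
Fix $\bS$. Consider a sequence of designs and estimators for which $\sigma_q$ is bounded, $\E|\be|^2\to0$, and
\begin{equation}\label{l1}
\sum_{i\in\cI}|\ba_i|e^{-z_i^2/3}=O(1).
\end{equation}
Then $\bB$ is bounded, and for every $f\in C_c(\R)$,
\begin{equation}\label{bal}
\sum_{i\in\cI}\frac{f(z_i)}{S_i}\ba_i\bg_i^T-2\bB\int f\to0,\qquad
\sum_{i\in\cI}\frac{f(z_i)}{S_i}(\ba_i\bg_i^T)\otimes\bu_i\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bth'=\bth+\sigma_q\bw$, where $\bw$ is an independent standard normal vector, and let $\bS'$ be its covariance. Put $\be_0(\bth')=\ba_0+\sum_{i\le N_q}\ba_i\mathcal Q(\bg_i^T\bth'-\tau_i)-\bB\bth'$, so that $\be(\bth)=\E[\be_0(\bth')|\bth]$. For a polynomial $p$,
\[
\E[\be(\bth)p(\bth)]=\E\big[\be_0(\bth')\,\E[p(\bth)|\bth']\big].
\]
On polynomials of degree at most $n$, the map $p\mapsto\E[p(\bth)|\bth']$ is invertible, since it acts on the leading terms by substituting $\bS\bS'^{-1}\bth'$. It is also continuous in $\sigma_q\ge0$. Thus, each Hermite coefficient of $\be_0$ in the variable $\bS'^{-1/2}\bth'$ tends to zero:
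\[
\sum_{i\in\cI}\varphi(z_i)\mathrm{He}_{n-1}(z_i)\,\ba_i\otimes\bu_i^{\otimes n}-2\cdot1\{n=1\}\,\bB\bS'^{1/2}\to0,\qquad n\ge1 .
\]
The case $n=1$ and \eqref{l1} show that $\bB$ is bounded. Contract pairs of factors $\bu_i$ until one or two remain, and multiply the first by $\bS'^{-1/2}$. For $f=\varphi\,\mathrm{He}_{n-1}$, this gives the first limit in \eqref{bal} when $n$ is odd and the second when $n$ is even. In the other two cases the expressions vanish by the symmetry of $\cI$. The general case follows from \eqref{app} and \eqref{l1}.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{B}
\subsection{A Concavity Property}
We show that $U_z(\lambda)=(\lambda+\sigma_q^2)V(z,\lambda)$ is strictly increasing and concave in $\lambda\ge0$. With $x=\sin\alpha\le1/\sqrt2$, we have $\pi V=Y(x)$, where $Y(0)=0$ and
\[
Y'(x)=(1-x^2)^{-1/2}\exp\Big(-\frac{z^2}{2(1-x^2)}\Big).
\]
Then $\pi U_z'=Y-xY'/2$. This expression vanishes at $x=0$. Its derivative in $x$ is $(Y'-xY'')/2$, which is positive for $x<1/\sqrt2$ because $xY''/Y'\le x^2/(1-x^2)$. Since $x$ decreases with $\lambda$, the claim follows. Hence, $\kappa=\int\sqrt{U_z}\,dz$ is strictly increasing. By \eqref{Vb} and dominated convergence, $\kappa$ is continuous and $\kappa^2(\lambda)\sim2\sqrt2\sigma_q\sqrt\lambda$ as $\lambda/\sigma_q^2\to\infty$.

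\subsection{Lower Bound}
Let $A=\sigma_a\sqrt{c_a/c_q}$. If $A\ge\kappa(0)$, choose $\lambda^*$ with $\kappa(\lambda^*)=A$ and set $\Theta_z(\lambda)=U_z(\min(\lambda,\lambda^*))^{1/2}$. Otherwise, set $\Theta_z(\lambda)=AU_z(0)^{1/2}/\kappa(0)$. In both cases $\Theta_z^2$ is concave, $\Theta_z^2\le U_z$, and $\int\Theta_z\,dz=\min(\kappa,A)$. By Jensen's inequality,
\begin{equation}\label{jen}
|\Theta_{z_i}(\bS)\bg_i|\le\Theta_{z_i}(v_i)\le S_i\sqrt{V(z_i,v_i)} .
\end{equation}
Take designs with $P\to\infty$ and $P\cdot\MSE$ bounded. By \eqref{dec} and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\sqrt{P\cdot\MSE/c_q}\ge\frac12\sum_{i\in\cI}|\ba_i|\sqrt{V(z_i,v_i)}+A\sum_l|\bb_l| .
\end{equation}
Together with \eqref{Vb}, this verifies the conditions of Lemma \ref{L3}. Let $f\in C_c(\R)$ with $0\le f\le1$, and let $\mathbf Q=\int f(z)\Theta_z(\bS)dz$, whose operator norm is at most $A$. By \eqref{jen}, the right-hand side of \eqref{cs} is at least
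\[
\frac12\sum_{i\in\cI}\frac{f(z_i)}{S_i}\tr\big(\Theta_{z_i}(\bS)\ba_i\bg_i^T\big)+\tr\big(\mathbf Q(\bI-\bB)\big).
\]
Lemma \ref{L3}, applied entrywise, shows that this tends to $\tr\mathbf Q$. Letting $f\uparrow1$ gives the lower bound in \eqref{main}.

\subsection{Attainability}\label{Batt}
Consider a scalar mode $\theta\sim\mathcal N(0,\lambda)$ and a partition $t_0<t_1<\cdots$ of a bounded interval. Choose $\tau_i\in[t_{i-1},t_i]$ and use the weights $a_0=t_0$, $a_i=t_i-t_{i-1}$. Let $q(y)=t_0+\sum_ia_i\mathcal Q(y-\tau_i)$, so that $|q(y)-y|\le a_i$ on the $i$th cell. The mean squared bias is at most $\E(q(y)-y)^2$, where $y\sim\mathcal N(0,\lambda+\sigma_q^2)$.

Let $\mathcal T(n')$ consist of $\pm\log n'$ and the points $\tan(\pi i/n')$ between them. Its cell at $y$ has length $O((1+y^2)/n')$. Thus, every refinement has mean squared bias $O(1/n'^2)$.

Suppose that $n$ measurements are available, $\sigma_q$ is bounded, and $n\sigma_q\to\infty$. Take $n'=\lfloor n(n\sigma_q)^{-1/4}\rfloor$. Refine $\mathcal T(n')$ to at most $n$ cells, so that the integral of $V(\tau/\sqrt{\lambda+\sigma_q^2},\lambda)^{1/2}$ over each cell is at most $(1+o(1))\kappa(\lambda)/n$. By the mean value theorem, we can choose $\tau_i$ so that this integral equals $a_i\sqrt{V(z_i,\lambda)}$. The variance term of \eqref{dec} is then at most $(1+o(1))\kappa^2(\lambda)/n$. The bias term is $o(\sigma_q/n)$, which is negligible by \eqref{Vb}. Therefore,
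\begin{equation}\label{sc}
\MSE\le(1+o(1))\kappa^2(\lambda)/n .
\end{equation}
With $n$ analog measurements, the sample mean has error $\sigma_a^2/n$. Dividing $P$ among the eigenmodes in proportion to the terms of \eqref{main} completes the proof.

\section{Proof of Theorem \ref{T2}}\label{C}
We group the 1-bit pilots into small cells of directions. Near each $\bth$, each cell contributes a staircase with some slope, and we bound its cost in terms of that slope. We also show that the slope depends, essentially, only on the coordinate of $\bth$ along the cell's direction. Lemma \ref{L3} then constrains the slopes at each threshold level.

\subsection{Two Scalar Facts}
The function $\nu d(\nu)$ is nonincreasing. The function $\nu^2d(\nu)$ tends to $1/12$ as $\nu\to0$ and is nondecreasing, since its derivative is $\pi^{-1/2}-2\nu\sum_{n\ne0}e^{-(2\pi n\nu)^2}\ge0$. The function $L_q$ is concave and increases from $0$ to $\infty$. Let $s^*$ solve $L_q(s^*)=L_a$ and, in this appendix, define
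\[
\Theta_z(s)=\inf_{\nu>0}\{\varphi(z)d(\nu)+\mu\min(s,s^*)\nu\},\qquad
\Psi_z(m,s)=\begin{cases}m\Theta_z(s),&0\le m\le1,\\ \Theta_z(ms),&m\ge1.\end{cases}
\]
Then $\Theta_z$ is concave and nondecreasing, $\Theta_z(0^+)=0$, and $\int\Theta_z(s)dz=\min(L_q(s),L_a)$. The function $\Psi_z$ is Lipschitz in $m$ with constant $\Theta_0(s^*)$. Substituting $\nu=m\nu'$ and using the two monotonicity properties of $d$ gives
\begin{equation}\label{Psi}
m^2\varphi(z)d(\nu)+\mu s\nu\ge\Psi_z(m,s),\qquad \nu>0 .
\end{equation}

Let $\triangle_r(\omega)=(r-|\omega|)_+/r^2$. Both $\triangle_r$ and $\triangle_r*\triangle_{r'}$ are autocorrelations of probability densities.

\begin{lemma}\label{L4}
Let $\Omega=2\pi\nu>0$. There is a mixture $\Lambda$ of the functions $\triangle_\Omega*\triangle_r$, $r>0$, with a finite positive mixing measure, such that
\[
\Lambda\le W,\qquad \frac1\Omega\int\Lambda-\Lambda(0)=\sum_{n\ne0}W(n\Omega),\qquad \Lambda(0)\le C_0d(\nu),
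\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
For $\omega>0$,
\[
W''=e^{-\omega^2}(4+6\omega^{-2}+6\omega^{-4}),\qquad
W''''=e^{-\omega^2}(16\omega^2+16+60\omega^{-2}+120\omega^{-4}+120\omega^{-6}).
\]
Thus, $\Xi(\omega)=\Omega^2\sum_{n\ge1}nW''(\omega+n\Omega)$ is convex and decreasing on $(-\Omega,\infty)$, and $\Xi(|\omega|)=\int_0^\infty\triangle_r(\omega)r^2\Xi''(r)dr$. Set $\Lambda=\triangle_\Omega*\Xi(|\cdot|)$. On $(0,\infty)$,
\[
(\triangle_\Omega*\Xi)''(\omega)=\Omega^{-2}[\Xi(\omega+\Omega)-2\Xi(\omega)+\Xi(\omega-\Omega)]=W''(\omega).
\]
Both functions vanish at infinity, so $\triangle_\Omega*\Xi=W$ there. Since $\Xi(|\omega|)\le\Xi(\omega)$, we obtain $\Lambda\le W$, with equality for $|\omega|\ge\Omega$. The identity in the lemma follows from $\sum_n\triangle_\Omega(n\Omega-\omega)=1/\Omega$. Finally, $\omega^4W''$ is bounded, so $\Lambda(0)\le\Xi(0)=O(\Omega^{-2})$, while $d(\nu)\ge1/(12\nu^2)$.
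\end{proof}

\subsection{Cells and Slopes}
Take designs with $\eps\to0$ along which \eqref{lag} tends to $\liminf\mathcal L_\eps$. This limit is finite, as $\bH=\bI$, $N_q=0$ shows. By \eqref{dec}, the objective is
\begin{equation}\label{split}
\mathcal L_q+\sum_l(\varsigma^2|\bb_l|^2+\mu c),\qquad
\mathcal L_q=\frac{\E|\be|^2}{\eps^2}+\frac1{\eps^2}\sum_{i\le N_q}|\ba_i|^2V(z_i,v_i)+\mu\eps N_q .
\end{equation}
Hence, $\E|\be|^2=O(\eps^2)$, $N_q=O(1/\eps)$, and \eqref{l1} holds by \eqref{Vb} and the Cauchy-Schwarz inequality. We pass to subsequences whenever needed. In particular, $N_a$ is constant, the quantities $\bb_l,\bh_l,\mathcal L_q$ converge, and the measures on the sphere with mass $|\ba_i|e^{-z_i^2/3}$ at $\bg_i$, $i\in\cI$, converge weakly to a measure $\varpi$.

Fix $Z>0$, then a large radius $R$, and then a large integer $\ell$. Put $\delta=\ell^{-3/4}$, $\Delta=\ell^{-5/8}$, and $\eta=\ell^{-1/8}$. Constants denoted by $C$ may depend on $Z$, $R$, and the fixed parameters, but not on $\ell$ or $\eps$.

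The Jackson kernel \cite{dl} is an even trigonometric polynomial of degree at most $\ell/M$ that is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/\ell$. Let $X_1,\dots,X_M$ be independent with this density. For a unit vector $\bg$, set $g_n'=\cos(\arccos g_n+X_n)$. Tile $\R^M$ by cubes of side $\delta$, let $\cC_j$ be those that meet the unit sphere, and define $\chi_j(\bg)=\Pr(\bg'\in\cC_j)$. Each $\chi_j$ is a polynomial of degree at most $\ell$. On the sphere, $\chi_j\ge0$ and $\sum_j\chi_j\le1$.

For a uniformly shifted tiling, $\bg$ and $\bg'$ fall in different cubes with probability at most $C/(\ell\delta)=C\eta^2$. We can therefore fix a shift whose faces are $\varpi$-null and for which
\begin{equation}\label{tail}
\limsup_{\eps\to0}\sum_{i\in\cI}|\ba_i|e^{-z_i^2/3}\sum_j|\chi_j(\bg_i)-1_{\cC_j}(\bg_i)|\le C\eta^2 .
\end{equation}
Choose a unit vector $\bar\bg_j\in\cC_j$, and put $s_j=(\bar\bg_j^T\bS\bar\bg_j)^{1/2}$ and $\zeta_j(\bth)=\bar\bg_j^T\bth/s_j$.

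Let $\beta$ be a smooth probability density supported in $[-1,1]$, and let $\beta_\Delta(t)=\beta(t/\Delta)/\Delta$. Put $w(t)=\exp(-t^2/\min_k\lambda_k)$. Freud's inequality \cite{freud} states that $\sup|p'w|\le C\sqrt\ell\sup|pw|$ for polynomials $p$ of degree at most $\ell$. On this finite-dimensional space, the functional $p\mapsto p(0)-\int\beta_{\Delta s_j}p$ thus has norm at most $C\Delta\sqrt\ell=C\eta$. By duality, there is $\rho_j\in C_c^\infty(\R)$ with
\begin{equation}\label{rho}
\int\rho_jp=p(0)\quad(\deg p\le\ell),\qquad \int|\rho_j-\beta_{\Delta s_j}|/w\le C\eta .
\end{equation}
Define two versions of the slope of cell $j$:
\[
\tilde\bm_j(\bth)=\sum_{i\in\cI}\ba_i\chi_j(\bg_i)\rho_j(\bg_i^T\bth-\tau_i),\qquad
\bm_j(z)=\sum_{i\in\cI:\,\bg_i\in\cC_j}\frac{\ba_i}{S_i}\beta_\Delta(z-z_i).
\]
By \eqref{l1}, they are bounded in $C^1$ on compact sets as $\eps\to0$. We may assume that they converge locally uniformly, and we use the same symbols for the limits. These satisfy
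\begin{equation}\label{ridge}
\sum_j\int_{\mathcal B_R}|\tilde\bm_j(\bth)-\bm_j(\zeta_j(\bth))|\,d\bth\le C\eta .
\end{equation}
To verify \eqref{ridge}, make three replacements in $\tilde\bm_j$.
\begin{itemize}
\item Replacing $\rho_j$ by $\beta_{\Delta s_j}$ costs $C\eta$, by \eqref{l1} and \eqref{rho}, because $w(\bg_i^T\bth-\tau_i)\le Ce^{-z_i^2/3}$ on $\mathcal B_R$. Only terms with $|\tau_i|\le C$ now remain.
\item Replacing $\chi_j$ by $1_{\cC_j}$ costs $C\eta^2$, by \eqref{tail}.
\item For $\bg_i\in\cC_j$ and small $\eps$, we have $S_i=s_j+O(\delta)$ and $(\bg_i^T\bth-\tau_i)/s_j=\zeta_j(\bth)-z_i+O(\delta)$. These changes cost $C\delta/\Delta=C\eta$.
\end{itemize}

\subsection{Fluctuations Within a Cell}
Fix $j$ and a real $\psi\in C_c^\infty(\mathcal B_R)$ with $\int\psi^2=1$. Write $\langle\cdot\rangle$ for integration in $\bth$ against $\psi^2$. Let all $\rho_j$ be supported in $[-R_1+1,R_1-1]$. Let $\cI_0$ contain the indices with $|\tau_i|\le R+R_1+1$, so that $\sum_{\cI_0}|\ba_i|=O(1)$ as $\eps\to0$. Put
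\[
x_i=(\bg_i^T\bth-\tau_i)/\eps,\qquad\by_i=\ba_i\chi_j(\bg_i)/\eps,\qquad
\mathbf Y_f=\sum_{i\in\cI_0}\by_if(x_i)-\hat f(0)\tilde\bm_j .
\]
Let $\mathcal E$ be the image of the measure $(2\pi)^{-M}\eps^{-2}|\widehat{\psi\be}(\bxi)|^2d\bxi$ under $\bxi\mapsto(\omega,\bg)=(\eps|\bxi|,\bxi/|\bxi|)$. Its mass is $\eps^{-2}\langle|\be|^2\rangle=O(1)$.

\begin{lemma}\label{L5}
As $\eps\to0$, uniformly for $\hat f$ in bounded subsets of $C_c^\infty(\R)$,
\[
\langle|\mathbf Y_f|^2\rangle=\int\frac{|\chi_j(\bg)\hat f(\omega)-\chi_j(-\bg)\hat f(-\omega)|^2}{W(\omega)}\,d\mathcal E+o(1).
\]
\end{lemma}
\begin{proof}
Let $\hat f_0(\omega)=e^{\omega^2/2}\hat f(\omega)$. Obtain $f_1$ by multiplying $\eps^{-1}f_0(t/\eps)$ by a fixed smooth cutoff that is supported in $[-1,1]$ and equals one near zero. The cutoff changes each Schwartz seminorm by less than any power of $\eps$. Set $v=f_1-f_1*\rho_j$ and $\varphi_\eps(t)=\varphi(t/\eps)/\eps$. Uniformly in $t$,
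\[
(v*\varphi_\eps)(t)=\eps^{-1}f(t/\eps)-\hat f(0)\rho_j(t)+O(\eps).
\]
The function $v$ is supported in $[-R_1,R_1]$. By \eqref{l1} and the decay of $\varphi_\eps$, the indices outside $\cI_0$ are negligible. Hence, uniformly on $\mathcal B_R$,
\begin{equation}\label{Yf}
\mathbf Y_f=\sum_{i\in\cI}\ba_i\chi_j(\bg_i)(v*\varphi_\eps)(\bg_i^T\bth-\tau_i)+o(1).
\end{equation}

Define a kernel $K$ on $\R^M$ by
\[
\hat K(r\bg)=\mathrm{i}r\,[\chi_j(\bg)\hat v(r)-\chi_j(-\bg)\hat v(-r)],\qquad r\in\R,\ |\bg|=1.
\]
By \eqref{rho}, $\hat v(r)=O(r^{\ell+1})$ at zero. The homogeneous part $\chi^{(n)}$ of $\chi_j$ of degree $n$ contributes $\mathrm{i}\chi^{(n)}(\bxi)U_n(|\bxi|)$ to $\hat K(\bxi)$. Here, $U_n(r)=r^{1-n}[\hat v(r)-(-1)^n\hat v(-r)]$ is even, entire of exponential type at most $R_1$, and rapidly decreasing on $\R$. By the Paley-Wiener theorem, $K$ is smooth and supported in the closure of $\mathcal B_{R_1}$. It annihilates affine functions, since $\hat K(\bxi)=O(|\bxi|^2)$. Its integral over the hyperplane $\bg^T\bth=t$ is the derivative of $\chi_j(\bg)v(t)-\chi_j(-\bg)v(-t)$. Therefore, the sum in \eqref{Yf} equals $K*\be$.

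On $\mathcal B_R$, this convolution depends only on the restriction of $\be$ to $\mathcal B_{R+R_1}$, whose $L^2$ norm is $O(\eps)$. The functions $\hat v(r)$ and $r\hat v'(r)$ are bounded uniformly in $\eps$, so $\hat K$ is uniformly Lipschitz. In the Fourier domain, the commutator of convolution by $K$ and multiplication by $\psi$ is thus dominated by a multiple of convolution with $|\bxi||\hat\psi(\bxi)|$. It follows that $\|\psi(K*\be)-K*(\psi\be)\|_{L^2}=O(\eps)$. Finally, $r\hat\rho_j(r)$ is bounded, so
\[
\hat K(r\bg)=\mathrm{i}r\,[\chi_j(\bg)\hat f_0(\eps r)-\chi_j(-\bg)\hat f_0(-\eps r)]+O(1).
\]
Plancherel's theorem completes the proof.
\end{proof}

\subsection{The Cost of a Slope}
Let $J_i$ be the integral of $\psi^2$ over the hyperplane $\bg_i^T\bth=\tau_i$. With sums over $\cI$ and limits along a subsequence, define
\begin{align*}
\nu_j&=\lim\eps\sum_{\bg_i\in\cC_j}J_i,&
A_j&=\lim\frac1{\eps\sqrt\pi}\sum_{\bg_i\in\cC_j}|\ba_i|^2J_i,\\
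E_j&=\lim\int(\chi_j(\bg)+\chi_j(-\bg))\,d\mathcal E,&
t_j&=\lim\sum_i|\ba_i|J_i\,|\chi_j(\bg_i)-1_{\cC_j}(\bg_i)| .
\end{align*}
These are the local threshold density, variance, squared bias, and leakage of cell $j$. Let $m_-=\langle|\tilde\bm_j|\rangle$ and $m_+=\langle|\tilde\bm_j|^2\rangle^{1/2}$.

\begin{lemma}\label{L6}
For all $z\in\R$ and $s>0$,
\[
\varphi(z)(A_j+E_j)+\mu s\nu_j\ge(1-C\eta)\Psi_z(m_+,s)-C(t_j+m_+-m_-)/\eta .
\]
\end{lemma}
\begin{proof}
Fix $\nu>\nu_j$ and take $\Lambda$ from Lemma \ref{L4}. For now, truncate its mixture so that $\Lambda$ has compact support. Let $b$ be the convolution of $1_{[0,1]}$ with a probability density whose Fourier transform is in $C_c^\infty$, chosen so that $\int_{\R\setminus[0,1]}b\le\eta'$. Then $0\le b\le1$ and $\int b=1$. For large $T$, define
\[
f_\omega(x)=b(x/T)e^{\mathrm{i}\omega x},\qquad
F(\bth)=\int\Lambda(\omega)\Big|\sum_{i\in\cI_0}\by_if_\omega(x_i)\Big|^2d\omega .
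\]
In the following, the limit $\eps\to0$ is taken first.

To bound $F$ from above, write the inner sum as $\hat f_\omega(0)\tilde\bm_j+\mathbf Y_{f_\omega}$, where $\hat f_\omega(\omega')=T\hat b(T(\omega'-\omega))$. The first term contributes at most $2\pi T(m_+^2\Lambda(0)+o_T(1))$ to $\langle F\rangle$. It vanishes unless $\omega=O(1/T)$, where Lemma \ref{L5} gives $\langle|\mathbf Y_{f_\omega}|^2\rangle=O(1)$. Hence, the cross term is $O(1)$. For the second term, $\Lambda\le W$ and the compact support of $\Lambda$ give
\[
\int\Lambda(\omega)|\hat f_\omega(\pm\omega')|^2d\omega\le2\pi T(1+o_T(1))W(\omega'),
\]
uniformly in $\omega'>0$. The two terms in Lemma \ref{L5} have disjoint supports in $\omega$ unless $\omega'=O(1/T)$, where $1/W(\omega')=O(T^{-2})$. Since $\chi_j^2\le\chi_j$, we obtain
\begin{equation}\label{up}
\langle F\rangle\le2\pi T\big(m_+^2\Lambda(0)+E_j+o_T(1)\big).
\end{equation}

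To bound $F$ from below, first suppose that $\Lambda$ is the autocorrelation of a probability density $q$. Let $\boldsymbol\Pi_i$ be the projection onto the unit vector $\omega\mapsto e^{\mathrm{i}\omega x_i}$ in $L^2(q)$. For a unit vector $\mathbf n\in\R^M$, the finite-rank operator $\sum_i\mathbf n^T\by_ib(x_i/T)\boldsymbol\Pi_i$ has squared Frobenius norm at most $F$. Apply Lemma \ref{L2}, with $\bT_0$ formed from the indices in $\mathcal S=\{i\in\cI_0:\bg_i\in\cC_j,\ 0\le x_i\le T\}$. Maximizing over $\mathbf n$ and averaging over the mixture yields
\[
\Big|\sum_i\by_ib(x_i/T)\Big|-\sum_{i\notin\mathcal S}|\by_i|b(x_i/T)\le\Big(|\mathcal S|F\Big/\!\int\Lambda\Big)^{1/2}.
\]
By Lemma \ref{L5}, the average of the first term is at least $Tm_--O(1)$. The average of the second is at most $T(t_j+O(\eta'))$, and $\langle|\mathcal S|\rangle\to T\nu_j$. Apply the Cauchy-Schwarz inequality and \eqref{up}. Then let $T\to\infty$ and $\eta'\to0$, and remove the truncation of $\Lambda$. This gives
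\[
E_j\ge(m_--t_j)_+^2\,\frac{1}{2\pi\nu}\int\Lambda-m_+^2\Lambda(0).
\]
The bound on the first term also gives $m_--t_j\le\lim\sum_{\bg_i\in\cC_j}|\ba_i|J_i\le(\sqrt\pi A_j\nu)^{1/2}$. By Lemma \ref{L4},
\[
A_j+E_j\ge(m_--t_j)_+^2\big(d(\nu)+\Lambda(0)\big)-m_+^2\Lambda(0).
\]
If $t_j+m_+-m_-\le\eta m_+$, the right-hand side is at least $(1-C\eta)m_+^2d(\nu)$, and we apply \eqref{Psi} and let $\nu\downarrow\nu_j$. Otherwise, the claimed lower bound is nonpositive for large $C$, since $\Psi_z(m_+,s)\le\Theta_0(s^*)m_+$.
\end{proof}

We now sum over space. Choose functions $\psi_p$ as above, supported within distance $\delta'\le\delta$ of points $\bth_p\in\mathcal B_R$, and weights $w_p>0$. We require $\sum_pw_p\psi_p^2$ to be at most the prior density, with equality on $\mathcal B_{R-1}$. The following bounds then hold.
\begin{itemize}
\item Since $\sum_j\chi_j\le1$, we have $\sum_{p,j}w_pE_{j,p}\le2\liminf\eps^{-2}\E|\be|^2$.
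\item The sum $\sum_pw_pJ_{i,p}$ is at most the density of $\bg_i^T\bth$ at $\tau_i$, and it vanishes unless $|\tau_i|\le R$. For such $i$, $V(z_i,v_i)$ is $(1+o(1))\eps/\sqrt\pi$ times this density.
\item If $\bg_i\in\cC_j$ and $J_{i,p}\ne0$, this density is $(1+O(\delta))\varphi(\zeta_j(\bth_p))/s_j$.
\end{itemize}
Since $\cI$ counts each measurement twice, these bounds imply
\[
2\lim\mathcal L_q\ge(1-C\eta)\sum_{p,j}w_p\Big(E_{j,p}+A_{j,p}+\frac{\mu s_j\nu_{j,p}}{\varphi(\zeta_j(\bth_p))}\Big).
\]
Apply Lemma \ref{L6} and let $\delta'\to0$. The terms $m_+-m_-$ vanish by continuity, and $\sum_{p,j}w_pt_{j,p}\le C\eta^2$ by \eqref{tail}. In the resulting integral, use \eqref{ridge} to replace $\tilde\bm_j$ by $\bm_j(\zeta_j)$. The variable $\zeta_j(\bth)$ is standard normal. Moreover, $\Pr(\bth\notin\mathcal B_{R-1}\,|\,\zeta_j=z)\le r_R$ for all $j$ and $|z|\le Z$, where $r_R$ does not depend on $\ell$ and tends to zero as $R\to\infty$. We conclude that
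\begin{equation}\label{cost}
2\lim\mathcal L_q\ge(1-r_R-C\eta)\int_{-Z}^Z\sum_j\Psi_z(|\bm_j(z)|,s_j)\,dz-C\eta .
\end{equation}

\subsection{Reduction to the Eigenmodes}
Let $\bar\bu_j=\bS^{1/2}\bar\bg_j/s_j$. Apply Lemma \ref{L3} with $f=\beta_\Delta(z-\cdot)$, $|z|\le Z$. Replacing $\bg_i,\bu_i$ by $\bar\bg_j,\bar\bu_j$ costs $C\delta/\Delta$, so
\[
\sum_j\bm_j(z)\bar\bg_j^T=2\bB+O(\eta),\qquad\sum_j(\bm_j(z)\bar\bg_j^T)\otimes\bar\bu_j=O(\eta).
\]
Let $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M$ be anticommuting traceless Hermitian $D\times D$ matrices whose squares are the identity, such as tensor products of Pauli matrices. Then $\boldsymbol\Pi_j=\frac12(\bI_D+\sum_n\bar u_{j,n}\boldsymbol\Gamma_n)$ is a projection of rank $D/2$, and
\begin{equation}\label{cliff}
\bI_M\otimes\bI_D=\sum_j(\bm_j(z)\bar\bg_j^T)\otimes\boldsymbol\Pi_j+\sum_l(\bb_l\bh_l^T)\otimes\bI_D+O(\eta).
\end{equation}
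For $t>0$, let $N_t(\bT)$ be the sum of $\min(s,t)$ over the singular values $s$ of $\bT$. This function is subadditive by Rotfel'd's inequality \cite{rotfeld}. Multiply \eqref{cliff} on the right by $\min(\bS^{1/2},t)\otimes\bI_D$, apply $N_t$, and divide by $D$:
\[
\sum_k\min(\sqrt{\lambda_k},t)\le\frac12\sum_j\min\{|\bm_j(z)|\min(s_j,t),\,t\}+t\sum_l\min(|\bb_l|,1)+Ct\eta .
\]
By concavity, $\Theta_z(s)=\int\min(s,t)\,d\vartheta_z(t)$ for a positive measure $\vartheta_z$ on $(0,s^*]$. Integrating against $\vartheta_z$ gives
\[
\sum_k\Theta_z(\sqrt{\lambda_k})\le\frac12\sum_j\Psi_z(|\bm_j(z)|,s_j)+\Theta_z(s^*)\sum_l\min(|\bb_l|,1)+C\eta .
\]
Integrate over $|z|\le Z$ and use \eqref{cost}. Letting $\ell$, $R$, and $Z$ tend to infinity, in this order, yields
\[
\sum_k\min\{L_q(\sqrt{\lambda_k}),L_a\}\le\lim\mathcal L_q+L_a\sum_l\min(|\bb_l|,1).
\]
For $\bb_l\ne\mathbf 0$, the choice $x=1/\min(|\bb_l|,1)$ in \eqref{Lq} shows that $L_a\min(|\bb_l|,1)\le\varsigma^2|\bb_l|^2+\mu c$. In view of \eqref{split}, this proves \eqref{hi}.

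\subsection{Attainability}
On the $M_a$ analog modes, take a tight frame of $M_ax^*$ unit vectors. Least-squares estimation then contributes $M_aL_a$ to \eqref{lag}.

For a remaining mode with standard deviation $s$, use the estimator of Appendix \ref{Batt}, with the thresholds at the cell midpoints. On $[-T,T]$, use cells of length $(1+o(1))\eps/\nu(\tau)$, where $\nu$ is a positive step function. Outside this interval, use $\mathcal T(\lfloor1/\eps\rfloor)$, which requires $O(1/(\eps T))$ measurements.

For an infinite uniform grid of spacing $\eps/\nu$, the conditional variance averages over a period to
\[
\frac\eps\nu\int\Phi(t/\eps)\big(1-\Phi(t/\eps)\big)dt=\frac{\eps^2}{\sqrt\pi\,\nu}.
\]
The bias is a sawtooth convolved with $\varphi_\eps$, whose mean square is $\eps^2\sum_{n\ne0}W(2\pi n\nu)$. These expressions apply asymptotically inside each step of $\nu$. For every $\theta$, the conditional error is at most $\E[(q(\theta+\eps w)-\theta)^2|\theta]$ with $w$ standard normal, because common noise makes the bits positively correlated. Thus, the endpoints of the steps are negligible, and the region $|\theta|>T$ contributes $\eps^2o_T(1)$. The mode therefore contributes at most
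\[
\int_{-T/s}^{T/s}\big[\varphi(z)d(\nu(sz))+\mu s\,\nu(sz)\big]dz+o_T(1)
\]
to the limit of \eqref{lag}. Optimizing the step function and letting $T\to\infty$ gives $L_q(s)$.

\section{Proof of Theorem \ref{T3}}\label{D}
Let $\rho=1/(1+\sigma_q^2)=\cos2\alpha$, $V(z)=V(z,1)$, and $c_n(z)=\varphi(z)\mathrm{He}_{n-1}(z)/\sqrt{n!}$. The linear Hermite component of $\E[\sum_i\ba_ix_{q,i}|\bth]$ is $\bB_1\bth$, where $\bB_1=\sqrt\rho\sum_i\varphi(z_i)\ba_i\bg_i^T$. Expanding \eqref{dec} gives
\begin{align*}
\E|\hat\bth-\bth|^2&\ge\|\bB-\bB_1\|_F^2+D_q+\sigma_a^2\sum_l|\bb_l|^2,\\
D_q&=\sum_i|\ba_i|^2V(z_i)+\sum_{n\ge2}\rho^n\Big\|\sum_ic_n(z_i)\,\ba_i\otimes\bg_i^{\otimes n}\Big\|_F^2 .
\end{align*}
Since $M=\tr(\bB-\bB_1)+\tr\bB_1+\sum_l\bb_l^T\bh_l$, the Cauchy-Schwarz inequality reduces \eqref{free} to
\begin{equation}\label{goal}
(\tr\bB_1)^2\le\gamma N_qD_q .
\end{equation}
Put $y_i=\ba_i^T\bg_i$. For odd $n$, the $n$th tensor in $D_q$ can be arranged as a square matrix with rank at most $N_q$ and trace $\sum_iy_ic_n(z_i)$. By Lemma \ref{L2} and the Cauchy-Schwarz inequality,
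\begin{equation}\label{rk}
N_qD_q\ge\Big(\sum_i|y_i|\sqrt{V(z_i)}\Big)^2+\sum_{n=3,5,\dots}\rho^n\Big(\sum_iy_ic_n(z_i)\Big)^2 .
\end{equation}

\subsection{Case (a)}
Let $t_0=\arcsin\rho=\pi/2-2\alpha$. The covariance of $1\{Y\ge z\}$ and $1\{Y'\ge0\}$, for standard normal variables with correlation $\rho$, is
\[
\Gamma(z)=\sum_{n\ \mathrm{odd}}\rho^nc_n(0)c_n(z)=\frac1{2\pi}\int_0^{t_0}\exp\Big(-\frac{z^2}{2\cos^2t}\Big)dt .
\]
Define $r(z)=\frac14e^{-z^2/2}-\Gamma(z)$, so that $r(0)=V(0)=\alpha/\pi$. Put $x=z^2/2$. The bound $e^{-x\tan^2t}\ge1-x\tan^2t$ and Jensen's inequality in \eqref{V} give
\[
0\le\frac{r(z)}{V(0)}\le\exp\Big(-x+x\,\frac{\tan t_0-t_0}{2\alpha}\Big),\qquad
\frac{V(z)}{V(0)}\ge\exp\Big(-x\,\frac{\tan\alpha}{\alpha}\Big).
\]
Hence, $|r(z)|\le\sqrt{V(0)V(z)}$ for all $z$ provided that $\tan t_0+\tan\alpha\le\pi/2$. Since $\tan t_0+\tan\alpha=(1-\rho^2)^{-1/2}$, this is exactly the assumption of case (a).

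Let $q_0=1/4-\rho/(2\pi)$. Then
\[
q_0e^{-z^2/2}=r(z)+\sum_{n=3,5,\dots}\rho^nc_n(0)c_n(z),\qquad
q_0=V(0)+\sum_{n=3,5,\dots}\rho^nc_n(0)^2 .
\]
Evaluate the first identity at $z_i$, multiply by $y_i$, and sum. The Cauchy-Schwarz inequality and \eqref{rk} give $q_0^2(\sum_iy_ie^{-z_i^2/2})^2\le q_0N_qD_q$. This is \eqref{goal} with $\gamma=\rho/(2\pi q_0)=2/(\pi(1+\sigma_q^2)-2)$.

For attainability, take $n_q$ independent uniformly random orthonormal bases and zero thresholds. Then $\sum_i\bg_i(x_{q,i}-1/2)$ is the sum of $n_q\sqrt{\rho/(2\pi)}\,\bth$ and an error uncorrelated with $\bth$. By the arcsine law, the energy of this error is
\[
N_qq_0+\frac1{2\pi}\sum_{i\ne i'}r_{ii'}\big(\arcsin(\rho r_{ii'})-\rho r_{ii'}\big)\le q_0\Big(N_q+\sum_{i\ne i'}r_{ii'}^4\Big),
\]
where $r_{ii'}=\bg_i^T\bg_{i'}$. For vectors from different bases, $\E r_{ii'}^4=3/(M(M+2))$. Thus, some choice of bases has error energy at most $N_qq_0(1+3(n_q-1)/M)$. Combining this statistic with $n_a$ orthonormal analog blocks, using the best scalar weights, gives the stated MSE.

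\subsection{Case (b)}
Fix a small $\eta>0$. Choose an even $f\in C_c(\R)$ with $\int f=1$ and $0\le f\le(1+\eta)e^{-z^2/4}/(2\sqrt\pi)$, and take an even polynomial $p$ as in \eqref{app}. Then $\int\varphi p=1+O(\eta)$. By \eqref{Vb} and the limit stated after it, for small $\sigma_q$,
\[
|\varphi(z)p(z)|\le(1+O(\eta))\sqrt{V(z)/(4\alpha)},\qquad z\in\R .
\]
The difference $\varphi p-\varphi\int\varphi p$ is a fixed finite combination of $c_3,c_5,\dots$. Therefore, \eqref{rk} implies
\[
|\tr\bB_1|\le\Big(\frac{1+O(\eta)}{\sqrt{4\alpha}}+C_\eta\Big)\sqrt{N_qD_q},
\]
where $C_\eta$ depends only on $\eta$. Since $4\alpha\sim2\sqrt2\sigma_q$ and $\eta$ is arbitrary, \eqref{goal} follows.

For attainability, apply \eqref{sc} to each coordinate, which gives error $(1+o(1))2\sqrt2\sigma_q/n_q$. Combining this estimate with the analog sample mean, whose error is independent, attains \eqref{free} within a factor $1+o(1)$.

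\end{document}
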